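# The Exact Pareto Frontier of the Half-batch Multiserver-job Model When Large Jobs Need a Majority of the Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the half-batch multiserver-job model, latency-sensitive large jobs arrive as a Poisson process and share $n\ge2$ servers, without preemption, with an unlimited supply of one-server jobs. Wang and Grosof described the trade-off between large-job mean response time and small-job throughput through *convoy policies*. They assumed that large jobs need all $n$ servers, that the scheduler is size-blind, and that small jobs are exponential.

Keeping exponential small jobs, we determine the exact Pareto frontier for every server need $b>n/2$ and any large-job size information revealed on arrival. The frontier is generated by one policy that never delays a large job for a small one, together with convoys triggered when a weighted backlog crosses a threshold, provided the threshold is at least an explicit critical value. This proviso corrects the earlier theorem in its own setting.

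We prove two further results for size-blind scheduling. For $2\le b\le n/2$, convoys are within an additive constant of optimal at every throughput. For $b=n$ and any nonexponential small-job distribution with a density and a finite third moment, only finitely many convoys are Pareto optimal. Throughout, large jobs have finite variance and load $\lambda\mathbb E[S]<1$.

## 1. Introduction

A supercomputer that fills spare nodes with background work pays for it whenever a wide job arrives. The background jobs must drain before the wide job starts, and the nodes that drain first sit idle. Draining less often recovers this capacity, but makes wide jobs wait.

Wang and Grosof [1] captured this tension in the half-batch multiserver-job (MSJ) model. Their $(k,n)$-convoy policy keeps all $n$ servers on small jobs until $k$ large jobs are waiting, then drains the servers and empties the large-job queue. Their main theorem states that the Pareto frontier is the polygonal line through the policy that runs no small jobs and the $(k,n)$-convoys for all $k\ge1$.

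That theorem assumes that a large job takes the whole machine, that the scheduler knows nothing about job sizes, and that small jobs are exponential. However, the leadership-class jobs that motivate the model need only a majority of the machine, and schedulers usually have runtime estimates. We therefore ask:

> *What is the Pareto frontier when these assumptions are relaxed, and which of them does the optimality of convoys require?*

Our main result, Theorem 4.1, removes the first two assumptions together. It gives the frontier exactly for every server need $b>n/2$, whether large-job sizes are known, estimated or unknown. Each waiting large job receives an explicit weight, and draining begins when the total weight crosses a threshold. The size-blind case settles, in corrected form, the conjecture for $b>n/2$ in [1, Section 5.3].

The correction is that only thresholds beyond a critical value are optimal. It is needed even when $b=n$. Section 5 gives a two-server counterexample to the theorem stated in [1], and the number of dominated convoys grows logarithmically with $n$.

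Two more theorems, both for size-blind scheduling, show how far the convoy structure extends. If $2\le b\le n/2$, several large jobs can run at once. At loads $\lambda\mathbb E[S]<1$, convoys that run them one at a time nevertheless lose at most an additive constant in response time (Theorem 4.3). The exponential assumption, in contrast, is necessary. For $b=n$, every other small-job distribution with a density and a finite third moment makes all sufficiently long convoys suboptimal (Theorem 4.4). This disproves the conjecture in [1, Section 5.2].

Our proofs do not use the interchange argument of [1]. A work decomposition reduces the problem to the periods when no large job is running, and an explicit potential function then bounds all policies at once.

### 1.1 Outline

Section 2 discusses prior work and Section 3 defines the model. Section 4 states the results and outlines the main proof. Section 5 gives examples. Section 6 contains the proofs, with two calculations deferred to the appendices.

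## 2. Prior Work

### 2.1 Half-batch and open MSJ models

The closest work is [1], which introduced the model and the count-based convoy policies, and computed their performance for $b=n$. Its Lemma 6.4 claims that the line through the convoy points is concave. The proof verifies this between consecutive convoys but omits the comparison with the initial segment, and that comparison can fail. Our results confirm the rest of the claimed frontier, from the critical convoy onward. Server needs $b<n$ and nonexponential small jobs are studied in [1] only by simulation.

For open MSJ systems, Chen et al. [2] analyze a nonpreemptive policy that alternates between one-server and all-server jobs. There both classes arrive externally, so small-job throughput is not an objective.

### 2.2 Semi-open models

Bhulai and Koole [3] and Gans and Zhou [4] maximize the throughput of always-available work under a delay constraint on arriving calls. Each of their jobs uses one server, so no capacity is lost to draining.

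### 2.3 Single-server policies

Count thresholds go back to the $N$-policy of Yadin and Naor [5]. Threshold control of vacations is studied by Kella [6] and by Federgruen and So [7]. Feinberg and Kella [8] prove that workload thresholds are optimal for a removable server whose holding cost depends on workload. Our scheduler also controls the progress of the setup: it may drain partway, pause, or refill. Ruling out these options is our main task.

### 2.4 Decomposition methods

Lemma 6.1 adapts two known ideas. The first is decomposition for queues with vacations [9, 10]. The second is the identity of Scully, Grosof and Harchol-Balter [11], now called WINE, which writes the number of jobs as an integral of relevant work. Hong and Scully [12] combine these ideas for queues with setup times.

## 3. Model

### 3.1 Half-batch model

There are $n$ servers, and no job can be preempted. A large job needs $b$ servers, where $2\le b\le n$, and we put $d=n-b$. We omit $b=1$, where making room for a large job idles no server.

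Large jobs arrive as a Poisson process of rate $\lambda$. Their sizes satisfy $S>0$, $\mathbb E[S]=1$ and $\mathbb E[S^2]<\infty$. As in [1], we assume $\rho:=\lambda\mathbb E[S]=\lambda<1$.

Each large job reveals a *label* on arrival, and the size–label pairs are i.i.d. The job's *estimate* is $\hat S=\mathbb E[S\mid\text{label}]$. Known sizes give $\hat S=S$. The *size-blind* case has a constant label, so $\hat S=1$.

Small jobs need one server and are always available. Their sizes are i.i.d. with mean $1/\mu$ and are unknown to the scheduler. They are exponential unless stated otherwise.

The *level* $M$ is the number of small jobs in service, and $Z$ is the number of idle servers. The system is *off* when no large job is in service, and *on* otherwise.

### 3.2 Control policies

A policy chooses when to start jobs and which large job to start. It may use the entire observed past and may randomize. We allow every such policy that has a stationary regime with finite large-job mean response time $\mathbb E[T]$. This includes all the positive recurrent policies of [1] with $\mathbb E[T]<\infty$, but we do not require the system ever to empty.

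By Little's law, the small-job throughput is
$$X=\mu\,\mathbb E[M]=X_{\max}-\mu\,\mathbb E[Z],\qquad X_{\max}:=\mu(n-b\rho).\tag{1}$$
A policy is *Pareto optimal* if no policy improves one of $\mathbb E[T]$ and $X$ without worsening the other.

### 3.3 Weighted convoys

Let $\rho_r=\lambda\mathbb E[\hat S;\hat S\le r]$. A large job with estimate $s$ has *weight*
$$w(s)=s\int_s^\infty\frac{dr}{r^2(1-\rho_r)}\in\Big[1,\frac1{1-\rho}\Big].$$
Let $Y$ be the total weight of the waiting large jobs. Let $J(t)$ be the weight that arrives during $(0,t]$. This is a compound Poisson process with mean rate $\nu=\lambda\mathbb E[w(\hat S)]$. For $x>0$, define
$$\sigma_x=\inf\{t:J(t)\ge x\},\qquad \sigma_x^+=\inf\{t:J(t)>x\}.$$

The **$x$-convoy** runs in cycles. Each cycle begins at level $d$ with no large job present, and has three phases.

1. Raise the level to $n$ and hold it there until the *trigger* time $\sigma_x$.
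2. *Clear*: admit nothing until the level falls to $d$.
3. Hold the level at $d$ and serve large jobs one at a time, smallest estimate first, until none remains.

The **$x^+$-convoy** uses the trigger $\sigma_x^+$ instead. In the size-blind case $w=1/(1-\rho)$, so the $k/(1-\rho)$-convoy is the $(k,n)$-convoy of [1].

The **reservation policy** always holds level $d$ and begins phase 3 as soon as a large job arrives. It is the $(1,n-b)$-convoy of [1] in the size-blind case. By Lemma 6.1, its mean response time is
$$T_0=1+\nu\,\mathbb E[S^2]/2.$$
A **mixture** of two of these policies chooses between them by an independent biased coin in each cycle.

### 3.4 The critical threshold

For $d\le m\le n$, let
$$\tau_m=\sum_{j=d+1}^m\frac1{j\mu},\qquad \tau=\tau_n,\qquad \omega=\sum_{j=d+1}^n\frac{n-j}{j\mu},\qquad \kappa=\sum_{j=d+1}^n\frac{\tau-\tau_j}{j\mu}.$$
Thus $\tau_m$ is the mean time to clear from level $m$, and $\omega$ is the mean idle server-time in a full clearing phase. Put
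$$\Delta(x)=\mathbb E\int_0^\infty (x-J(t))^+\,dt,\qquad B(x)=\tau x+\nu\kappa+\Delta(x).$$
The **critical threshold** $x_0$ is the unique positive solution (Lemma 6.3) of
$$b\,B(x)=\omega\,(x+\nu\tau).\tag{2}$$

## 4. Main Results

For $x\ge x_0$, define the line
$$T_x(X)=T_0+\frac1\lambda\Big[(1-\rho)(x+\nu\tau)-\frac{B(x)}{\mu\omega}\,(X_{\max}-X)\Big].$$

**Theorem 4.1.** *Let $b>n/2$, let small jobs be exponential, and let the labels be arbitrary. The Pareto frontier of $(\mathbb E[T],X)$ is*
$$\big\{(T^*(X),X):\ d\mu\le X<X_{\max}\big\},\qquad T^*(X)=\max_{x\ge x_0}T_x(X).$$
*It consists exactly of the points attained by*

1. *mixtures of the reservation policy and the $x_0$-convoy, and*
2. *mixtures of the $x$-convoy and the $x^+$-convoy, for $x\ge x_0$.*

*A convoy whose trigger $\sigma$ satisfies $\mathbb E[\sigma]<\mathbb E[\sigma_{x_0}]$ is not Pareto optimal.*

Write $\alpha=\lambda/\mu$, $H_n=\sum_{j\le n}1/j$ and $H_n^{(2)}=\sum_{j\le n}1/j^2$.

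**Corollary 4.2.** *In the size-blind case of Theorem 4.1, let $k_0$ be the least $k\ge1$ such that*
$$b\Big(\frac{k(k+1)}{2\lambda}+k\tau+\lambda\kappa\Big)\ge\omega\,(k+\lambda\tau).\tag{3}$$
*The $(k,n)$-convoy is Pareto optimal if and only if $k\ge k_0$. The frontier is the polygonal line through the reservation policy and these convoys. For $b=n$, condition (3) reads*
$$k(k+1+2\alpha)\ge\alpha^2\big(H_n^2-2H_n+H_n^{(2)}\big),\tag{4}$$
*so $k_0\sim\alpha\ln n$ as $n\to\infty$ with $\alpha$ fixed.*

The next theorem also covers policies that run several large jobs at once.

**Theorem 4.3.** *Let $2\le b\le n$ and $\rho<1$, with exponential small jobs and size-blind scheduling. For every policy $\pi$ there is a $k\ge1$ such that the $(k,n)$-convoy satisfies*
$$X^{k,n}\ge X^\pi\qquad\text{and}\qquad \mathbb E[T^{k,n}]\le \mathbb E[T^\pi]+2\tau+\frac{\mathbb E[S^2]}{2\lambda(1-\lambda)}.$$
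*If $b\le n/2$, then $\tau\le(\ln2)/\mu$, so the gap is bounded independently of $n$, $b$ and $X^\pi$.*

For the last theorem, let
$$\Lambda(t)=\inf\{X_{\max}-X^\pi:\ \mathbb E[T^\pi]\le t\}$$
be the least throughput loss compatible with mean response time $t$.

**Theorem 4.4.** *Let $b=n$, with size-blind scheduling. Suppose the small-job distribution has a density and a finite third moment, and is not exponential. Then*
$$\limsup_{k\to\infty}\frac{\Lambda(\mathbb E[T^{k,n}])}{X_{\max}-X^{k,n}}<1,\tag{5}$$
*so only finitely many $(k,n)$-convoys are Pareto optimal. If, in addition, the hazard rate is nondecreasing with limit $\eta\in(0,\infty]$, then*
$$\lim_{t\to\infty}t\,\Lambda(t)=\frac{\mu(1-\rho)\,n(H_n-1)}{2\eta}.\tag{6}$$
*When $\eta=\infty$, the ratio in (5) tends to $0$.*

The conjecture in [1, Section 5.2] is worded for decreasing hazard rates, but accompanies an example with an increasing hazard rate. Theorem 4.4 refutes both readings. For Weibull sizes with shape above $1$, as in that example, long convoys lose more throughput than necessary by an unbounded factor.

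### 4.1 Proof Overview

*Work decomposition.* When large jobs run one at a time, $\lambda(\mathbb E[T]-T_0)\ge\mathbb E[Y;\text{off}]$ (Lemma 6.1). This is where the weights come from. It remains to balance $Y$ against $Z$ during off periods.

*A potential for clearing.* We put a price $\theta$ on idle servers. In each state we compare two plans: clear now, or refill to level $n$ and wait for the trigger. The smaller of the two costs satisfies a drift inequality under every policy (Lemma 6.5). The key structural input is the concavity of $\tau_m$ in $m$, which holds for every $b$.

*The critical threshold.* The drift inequality requires that idling at level $d$ be no cheaper than running convoys. This is exactly the condition $x\ge x_0$. Each such $x$ gives a lower bound $T_x$, and the policies in Theorem 4.1 attain these bounds.

## 5. Numerical Examples

### 5.1 A dominated convoy

Take $n=b=2$, $\lambda=1/2$ and $\mu=1/12$, with size-blind scheduling. Then $\tau=18$, $\omega=12$ and $\kappa=72$. Formula (8) below, or equally [1, Proposition 6.1], gives the following exact values.

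| Policy | Mean cycle length | $\mathbb E[T]-T_0$ | $X$ |
|---|---|---|---|
| Reservation | $4$ | $0$ | $0$ |
| $(1,2)$-convoy | $40$ | $14.4$ | $7/120$ |
| $(2,2)$-convoy | $44$ | $164/11$ | $2/33$ |

In each cycle, use the $(2,2)$-convoy with probability $7/10$ and the reservation policy otherwise. The convoy cycles take up a fraction $77/80$ of the time. Hence $X=7/120$ and $\mathbb E[T]-T_0=14.35$. This mixture dominates the $(1,2)$-convoy, contradicting [1, Theorem 4.1].

### 5.2 Size of the correction

Evaluating (3) gives these values of $k_0$.

| $(n,b)$ | $\alpha=1/4$ | $\alpha=2$ | $\alpha=8$ |
|---|---|---|---|
| $(10,8)$ | 1 | 1 | 3 |
| $(10,10)$ | 1 | 3 | 11 |
| $(1000,1000)$ | 2 | 11 | 45 |

The experiments in [1] use $n=10$ and $\alpha=1/4$, where $k_0=1$ and the correction is invisible.

## 6. Proofs

We repeatedly use *rate conservation* [13]. For a stationary process of locally bounded variation, the mean increase and the mean decrease per unit time are equal whenever one of them is finite. Simultaneous events are processed in sequence, with an arrival or completion preceding any starts that it prompts.

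### 6.1 Work decomposition and renewal cycles

**Lemma 6.1.** *For any small-job distribution, a policy that runs at most one large job at a time has $\mathbb P(\mathrm{off})=1-\rho$ and*
$$\mathbb E[T]\ge T_0+\mathbb E[Y;\mathrm{off}]/\lambda.$$
*Equality holds if each large job that starts has the smallest estimate among those waiting.*

*Proof.* The first claim is Little's law. Let $Q$ be the number of waiting large jobs, so $\mathbb E[Q]=\lambda(\mathbb E[T]-1)<\infty$. Let $U_r$ be the sum of the estimates of the waiting jobs with $\hat S\le r$. Since $U_r\le rQ$, it has finite mean.

Write $\mathbb E^0$ for the Palm expectation at large-job starts, and $U_r^+$ for the value of $U_r$ just after a start. Every job starts exactly once. So starts occur at rate $\lambda$, and $(S,\hat S)$ has its original law under $\mathbb E^0$.

Rate conservation for $U_r^2$ gives
$$2\rho_r\mathbb E[U_r]+\lambda\mathbb E[\hat S^2;\hat S\le r]=\lambda\mathbb E^0[2U_r^+\hat S+\hat S^2;\hat S\le r].$$
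Therefore $\lambda\mathbb E^0[U_r^+\hat S;\hat S\le r]=\rho_r\mathbb E[U_r]$.

While a large job runs, $U_r$ changes only through arrivals, at mean rate $\rho_r$. The job's expected size, given everything observed at its start, is $\hat S$. Hence
$$\mathbb E[U_r;\mathrm{on}]=\lambda\mathbb E^0[U_r^+\hat S]+\lambda\rho_r\mathbb E[S^2]/2.$$
Combining the last two identities,
$$(1-\rho_r)\mathbb E[U_r]=\lambda\rho_r\mathbb E[S^2]/2+\mathbb E[U_r;\mathrm{off}]+\lambda\mathbb E^0[U_r^+\hat S;\hat S>r].$$
The final term is nonnegative, and it vanishes under smallest-estimate-first. Now divide by $r^2(1-\rho_r)$ and integrate over $r>0$. By Tonelli's theorem,
$$\int_0^\infty\frac{U_r}{r^2}\,dr=Q,\qquad\int_0^\infty\frac{U_r\,dr}{r^2(1-\rho_r)}=Y,\qquad\int_0^\infty\frac{\rho_r\,dr}{r^2(1-\rho_r)}=\nu.$$
Thus $\mathbb E[Q]\ge\lambda\nu\mathbb E[S^2]/2+\mathbb E[Y;\mathrm{off}]$, with equality in the stated case. ∎

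For $x>0$, define
$$g=x+\nu\tau,\qquad\theta=B(x)/\omega,\qquad c_x(y,m)=y-g+\theta(n-m).$$

**Proposition 6.2.** *Consider a convoy with any threshold, and let $\sigma$ be its trigger. It has finite mean response time, and*
$$X=X_{\max}-\frac{\mu(1-\rho)\omega}{\mathbb E[\sigma]+\tau}.$$
*For every $x>0$, the integral over the off period of one cycle satisfies*
$$\mathbb E\int_{\mathrm{off}}c_x(Y,M)\,dt=\Delta(x)-\mathbb E\int_0^\sigma(x-J(t))\,dt.\tag{7}$$
*In the size-blind case,*
$$\mathbb E[T^{k,n}]=T_0+\frac{\frac{k(k-1)}{2\lambda}+k\tau+\lambda(\tau^2-\kappa)}{k+\lambda\tau},\qquad X^{k,n}=X_{\max}-\frac{\mu(1-\rho)\omega}{k/\lambda+\tau}.\tag{8}$$

The proof is in Appendix A.

### 6.2 A potential for clearing

**Lemma 6.3.** *Equation (2) has a unique positive solution $x_0$. Moreover, $\theta b\ge g$ if and only if $x\ge x_0$, with equality at $x_0$.*

*Proof.* Let $\varphi(x)=bB(x)-\omega(x+\nu\tau)=\omega(\theta b-g)$. Since $b\tau>\omega$, the function $\varphi$ is continuous and increases strictly to infinity.

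By strict concavity of $\tau_j$ in $j$, we have $\tau-\tau_j\le\tau(n-j)/b$, strictly for $d<j<n$. Such a $j$ exists because $b\ge2$. Dividing by $j\mu$ and summing gives $b\kappa<\tau\omega$. Hence $\varphi(0)<0$. ∎

For the rest of this subsection, fix $x\ge x_0$. For $y\ge0$ and $d\le m\le n$, set
$$\psi(y,m)=c_x(y,m)+\nu\tau_m,\qquad C(y,m)=\sum_{j=d+1}^m\frac{\psi(y,j)}{j\mu},$$
$$D(y)=\Delta((x-y)^+),\qquad G(y)=C(y,n)-D(y).$$
One can read $C$ as the cost of clearing now, and $G$ as the cost of refilling and waiting for the trigger. Their difference is
$$e(y,m)=G(y)-C(y,m)=\sum_{j=m+1}^n\frac{\psi(y,j)}{j\mu}-D(y).\tag{9}$$
Our potential is
$$V(y,m)=\min\{C(y,m),G(y)\}=G(y)-e(y,m)^+.$$

**Lemma 6.4.** *The following hold.*

1. *If $\psi(y,m)<0$, then $m>d$ and $\psi(y,j)\le\psi(y,m)$ for all $j\ge m$. Also, $e(y,m)<0$ and $e(y,m-1)<0$.*
2. *If $e(y,m)<0$, then $y<x$.*
3. *The function $e$ is nondecreasing in $y$. If $m>d$ and $e(y,m)\ge0$, then $e(y,m-1)\ge e(y,m)$.*
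4. *$V(y,d)=0$, and $V$ is nondecreasing in $m$.*

*Proof.* The function $\psi(y,\cdot)$ is concave. Its endpoint values are $\psi(y,n)=y-x$ and $\psi(y,d)=y-g+\theta b$. The latter is nonnegative by Lemma 6.3.

(1) A concave sequence that starts nonnegative keeps decreasing once it becomes negative. In particular $\psi(y,n)<0$, so $y<x$ and $D(y)>0$. The claims about $e$ now follow from (9).

(2) If $y\ge x$, both endpoint values are nonnegative, so $\psi(y,\cdot)\ge0$. Also $D(y)=0$, so $e(y,m)\ge0$.

(3) In (9), $\psi$ increases with $y$ and $D$ does not. If $e(y,m)\ge0$, then $\psi(y,m)\ge0$ by part 1, and $e(y,m-1)=e(y,m)+\psi(y,m)/(m\mu)$.

(4) By part 3, $e^+$ is nonincreasing in $m$, so $V$ is nondecreasing in $m$. Next,
$$C(0,n)=\theta\omega-x\tau-\nu\kappa=\Delta(x)=D(0).$$
Hence $e(y,d)\ge e(0,d)=0$, and so $V(y,d)=C(y,d)=0$. ∎

Write $w$ for the random weight $w(\hat S)$, and let $\mathcal Af(y)=\lambda\mathbb E[f(y+w)-f(y)]$. For $m>d$, the drift due to arrivals and small-job completions is
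$$\mathcal LV(y,m)=\mathcal AV(\cdot,m)(y)+m\mu\,[V(y,m-1)-V(y,m)].$$

**Lemma 6.5.** *For all $y\ge0$ and $d<m\le n$, we have $c_x(y,m)+\mathcal LV(y,m)\ge0$.*

*Proof.* The function $C(\cdot,m)$ is affine with slope $\tau_m$, so $\mathcal AC(\cdot,m)=\nu\tau_m$. Therefore $\mathcal LC=\nu\tau_m-\psi=-c_x$.

If $e(y,m)\ge0$, Lemma 6.4(3) shows that $V=C$ at $(y,m)$, at $(y,m-1)$ and at every $(y+w,m)$. The claim then holds with equality.

Suppose instead that $e(y,m)<0$, so that $y<x$. Conditioning on the first jump of $J$ gives $D(y)=(x-y)/\lambda+\mathbb E[D(y+w)]$. Hence
$$\mathcal AG(y)=\nu\tau+x-y=g-y.$$
Since $V=G-e^+$, the claim becomes
$$\lambda\mathbb E[e(y+w,m)^+]+m\mu\,e(y,m-1)^+\le\theta(n-m).\tag{10}$$

*Case $\psi(y,m)\ge0$.* Because $e(y,m)<0$ and $e$ is nondecreasing in $y$, we have $e(y+w,m)^+\le e(y+w,m)-e(y,m)$. The first term of (10) is therefore at most
$$\mathcal Ae(\cdot,m)(y)=g-y-\nu\tau_m=\theta(n-m)-\psi(y,m).$$
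The second term equals $(m\mu\,e(y,m)+\psi(y,m))^+$, which is at most $\psi(y,m)$. Adding the two bounds gives (10).

*Case $\psi(y,m)<0$.* By Lemma 6.4(1), the second term of (10) vanishes, and $\psi(y,j)<0$ for all $j\ge m$. Since $\psi(y+w,j)=\psi(y,j)+w$, formula (9) gives $e(y+w,m)\le w(\tau-\tau_m)$. The first term is therefore at most
$$\nu(\tau-\tau_m)=\theta(n-m)+\psi(y,n)-\psi(y,m)\le\theta(n-m),$$
where the last step again uses Lemma 6.4(1). ∎

**Lemma 6.6.** *If $b>n/2$, every policy satisfies $\mathbb E[c_x(Y,M);\mathrm{off}]\ge0$.*

*Proof.* Extend $V$ by $0$ to levels $m<d$, and consider the stationary process $V(Y,M)$. Large jobs start and run only at levels $m\le d$, where $V=0$. So their starts and completions leave the process unchanged. Admitting a small job cannot decrease it, by Lemma 6.4(4).

Arrivals and small-job completions change the process at mean rate $\mathbb E[\mathcal LV;M>d]$. These jumps have finite mean absolute rate, because $V$ is Lipschitz in $y$, the weights are bounded, and $\mathbb E[Y]<\infty$. Rate conservation thus gives $\mathbb E[\mathcal LV;M>d]\le0$. By Lemma 6.5, $\mathbb E[c_x;M>d]\ge0$.

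The system is off whenever $M>d$. In the remaining off states $M\le d$, so $c_x\ge\theta b-g\ge0$. ∎

### 6.3 Proof of Theorem 4.1

Since $b>n/2$, at most one large job runs at a time. Also $Z=n-M$ when the system is off. For every policy and every $x\ge x_0$, Lemmas 6.1 and 6.6 together with (1) give
$$\lambda(\mathbb E[T]-T_0)\ge\mathbb E[Y;\mathrm{off}]\ge(1-\rho)g-\theta\,\mathbb E[Z;\mathrm{off}]\ge(1-\rho)g-\frac{\theta}{\mu}(X_{\max}-X).\tag{11}$$
That is, $\mathbb E[T]\ge T_x(X)$.

*Attainment.* Convoys, the reservation policy and their mixtures serve the smallest estimate first and idle no server while on. For them, the first and third inequalities in (11) are equalities. By renewal-reward, the second is an equality exactly when the expected integral of $c_x$ over an off period is zero.

By (7), this integral is zero for the $x$-convoy and the $x^+$-convoy. For the reservation policy it equals $(\theta b-g)/\lambda$, which is zero at $x=x_0$. Hence mixtures of type 1 lie on $T_{x_0}$, and mixtures of type 2 lie on $T_x$. They also obey all the lower bounds, so they satisfy $\mathbb E[T]=T^*(X)$, and the maximum is attained.

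*Range of throughputs.* The function $\Delta$ is convex, with left derivative $\mathbb E[\sigma_x]$ and right derivative $\mathbb E[\sigma_x^+]$. Both tend to infinity. The intervals $[\mathbb E\sigma_x,\mathbb E\sigma_x^+]$ for $x\ge x_0$ therefore cover $[\mathbb E\sigma_{x_0},\infty)$.

Let $X_0$ be the throughput of the $x_0$-convoy. By Proposition 6.2, mixtures of type 2 attain every throughput in $[X_0,X_{\max})$. Because $\omega<b\tau$, every convoy has throughput above $X_{\max}-\mu(1-\rho)b=d\mu$. Mixtures of type 1 attain every throughput in $[d\mu,X_0]$.

*Pareto optimality.* Each $T_x$ is strictly increasing, so $T^*$ is strictly increasing on $[d\mu,X_{\max})$. No policy has $X\ge X_{\max}$, since letting $x\to\infty$ in (11) would give $\mathbb E[T]=\infty$. A policy with $X<d\mu$ is dominated by the reservation policy, since $\mathbb E[T]\ge T_0$. The frontier is therefore exactly the stated graph.

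Finally, consider a convoy with $\mathbb E[\sigma]<\mathbb E[\sigma_{x_0}]$. Its throughput lies in $(d\mu,X_0)$, where $T^*=T_{x_0}$. With positive probability $\sigma<\sigma_{x_0}$, and $J<x_0$ between these two times. So (7) is strictly positive at $x=x_0$, and $\mathbb E[T]>T^*(X)$. ∎

*Proof of Corollary 4.2.* Here $w=1/(1-\rho)$, $\nu=\lambda w$ and $\Delta(kw)=wk(k+1)/(2\lambda)$. Condition (3) says that $\varphi(kw)\ge0$, so $k_0=\lceil x_0/w\rceil$.

The $x$-convoy is the $(\lceil x/w\rceil,n)$-convoy, and the $x^+$-convoy is the $(\lfloor x/w\rfloor+1,n)$-convoy. Theorem 4.1 now gives the claims about the frontier.

For $b=n$, substitute $\tau=H_n/\mu$, $\omega=n(H_n-1)/\mu$ and $\kappa=(H_n^2-H_n^{(2)})/(2\mu^2)$ into (3) to obtain (4). Its right side is asymptotic to $(\alpha\ln n)^2$. ∎

### 6.4 Proof of Theorem 4.3

The following bound allows any number of large jobs to run at once. We will also use it for nonexponential small jobs.

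**Lemma 6.7.** *Let scheduling be size-blind, and let small jobs have hazard rate at most $\eta<\infty$. Compute $\tau$ and $\omega$ with $\eta$ in place of $\mu$. Every policy has $\mathbb E[Z]>0$ and, with $\ell=(1-\rho)\omega/\mathbb E[Z]$,*
$$\mathbb E[T]\ge1+\frac\ell2-\tau-\frac{(1+\lambda)\mathbb E[S^2]}{2\lambda}.$$

*Proof.* Let $W$ be the total remaining size of the large jobs, and let $L$ be the number of them in service. A job's size is independent of its waiting time, so
$$\mathbb E[W]=\lambda(\mathbb E[T]-1)+\lambda\mathbb E[S^2]/2.\tag{12}$$
Fix $v>0$ and let $p(W)=((v-W)^+)^2/2$. Put
$$u(m)=\frac1\omega\sum_{j=d+1}^m\frac{n-j}{j\eta}\in[0,1],$$
with $u(m)=0$ for $m\le d$. We use the bounded potential
$$\Phi(W,m)=\frac{p(W)}{1-\rho}+u(m)\,\frac{p(0)-p(W)}{\rho(1-\rho)}.$$
It is nondecreasing in $m$, so starting a job cannot decrease it.

*Small-job completions.* These affect $\Phi$ only when $m>d$, in which case $Z=n-m$. They occur at rate at most $m\eta$. Their contribution to the drift is therefore at least $-Zv^2/(2\rho(1-\rho)\omega)$.

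*Changes in $W$.* The coefficient of $p(W)$ in $\Phi$ is
$$\gamma=\frac{\rho-u(m)}{\rho(1-\rho)}\ge-\frac1\rho.$$
Since $p$ is convex and $p'$ is $1$-Lipschitz, arrivals and service contribute drift
$$\gamma\big[(L-\rho)(v-W)^++\varepsilon\big],\qquad\text{where }0\le\varepsilon\le\lambda\mathbb E[S^2]/2.$$
If $L\ge1$, then $u(m)=0$ and $\gamma(L-\rho)\ge1$. If $L=0$, then $Z=n-m$ and $1-u(m)\le Z\tau/\omega$, so
$$\gamma(L-\rho)=1-\frac{1-u(m)}{1-\rho}\ge1-\frac{Z\tau}{(1-\rho)\omega}.$$

Rate conservation now gives
$$0\ge v-\mathbb E[W]-\frac{\mathbb E[S^2]}2-\frac{\mathbb E[Z]}{(1-\rho)\omega}\Big(v\tau+\frac{v^2}{2\rho}\Big).$$
If $\mathbb E[Z]=0$, this fails for large $v$. So $\mathbb E[Z]>0$, and taking $v=\rho\ell$ yields $\mathbb E[W]\ge\rho\ell/2-\rho\tau-\mathbb E[S^2]/2$. Substituting (12) finishes the proof. ∎

*Proof of Theorem 4.3.* Apply Lemma 6.7 to $\pi$ with $\eta=\mu$. Let $k\ge1$ be least such that $k/\lambda+\tau\ge\ell$. Then $X^{k,n}\ge X^\pi$ by (1) and (8), and $(k-1)/\lambda\le\ell$.

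The numerator of the response-time fraction in (8) is at most $\big(\frac{k-1}{2\lambda}+\tau\big)(k+\lambda\tau)$. Hence
$$\mathbb E[T^{k,n}]\le T_0+\frac\ell2+\tau\le\mathbb E[T^\pi]+2\tau+\frac{\mathbb E[S^2]}2\Big(\frac\lambda{1-\lambda}+\frac{1+\lambda}\lambda\Big).$$
The last bracket equals $1/(\lambda(1-\lambda))$. If $b\le n/2$, then $\mu\tau\le\ln(n/d)\le\ln2$. ∎

### 6.5 Proof of Theorem 4.4

The idea is to begin clearing when the ages of the running small jobs are favorable. Waiting for such a moment costs little compared with the length of a long convoy.

Let $\bar F$ be the survival function of a small-job size $S_1$, and let $\mathcal I=\{a\ge0:\bar F(a)>0\}$. For ages $\mathbf a\in\mathcal I^n$, let $R_1,\dots,R_n$ be the corresponding independent residual sizes. The expected idle server-time when clearing from these ages is
$$\Omega(\mathbf a)=\mathbb E\Big[n\max_iR_i-\sum_iR_i\Big].$$
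Let $\mathbf A$ have independent coordinates with the equilibrium density $\mu\bar F$. Put $\bar\Omega=\mathbb E[\Omega(\mathbf A)]$ and $\Omega_*=\inf_{\mathbf a}\Omega(\mathbf a)\ge0$.

**Lemma 6.8.** *Under the assumptions of Theorem 4.4, $\Omega$ is continuous and $\Omega_*<\bar\Omega$. If the hazard rate is nondecreasing with limit $\eta$, then $\Omega_*\le n(H_n-1)/\eta$.*

The proof is in Appendix B.

**Lemma 6.9.** *Under the same assumptions,*
$$\lim_{k\to\infty}\mathbb E[T^{k,n}]\,(X_{\max}-X^{k,n})=\frac{\mu(1-\rho)\bar\Omega}2,\qquad\limsup_{t\to\infty}t\,\Lambda(t)\le\frac{\mu(1-\rho)\Omega_*}2.$$

*Proof.* Fix $N\ge1$ and $\epsilon\in(0,1)$, and modify the trigger of the $(k,n)$-convoy as follows. Inspect the ages at the large arrivals numbered $k+i\lceil\sqrt k\rceil$, for $0\le i<N$. Clear at the first inspection with $\Omega\le\Omega_*+\epsilon$, or at the last inspection if there is none. For $N=1$ this is the $(k,n)$-convoy. Let $K$ be the index of the triggering arrival, and let $I$ be the clearing time.

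*Moment bounds.* Until the trigger, the servers follow $n$ independent renewal processes, which we extend to all times. They are independent of the large arrivals. The renewal measure of a unit interval is bounded by a constant $C_0$. So the residual size at any fixed time has second moment at most
$$C_0\sum_{j\ge0}\mathbb E\big[((S_1-j)^+)^2\big],$$
which is finite because $\mathbb E[S_1^3]<\infty$. There are only $N$ inspections. Hence $I$, and the value of $\Omega$ at the trigger, have second moments bounded uniformly in $k$. As in Appendix A, $\mathbb E[T]<\infty$.

*Response time.* The off period has mean length $\mathbb E[K]/\lambda+\mathbb E[I]\sim k/\lambda$. The expected integral of the queue length over it is
$$\mathbb E\Big[\frac{K(K-1)}{2\lambda}+KI+\frac{\lambda I^2}2\Big]\sim\frac{k^2}{2\lambda}.$$
Lemma 6.1 gives $\mathbb E[T]\sim k/(2\lambda)$.

*Throughput.* Let $\omega_k$ be the expected value of $\Omega$ at the trigger. By (1),
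$$X_{\max}-X=(1+o(1))\,\mu(1-\rho)\lambda\,\omega_k/k.$$
A renewal process whose increments have a density and a finite mean has an age process that converges in total variation to equilibrium, from every initial age [14, Chapters VI–VII]. The first inspection time and all gaps between inspections tend to infinity in probability. By the Markov property and dominated convergence, the $N$ inspected age vectors converge jointly in total variation to independent copies of $\mathbf A$.

The moment bounds give uniform integrability. So $\omega_k\to\bar\Omega$ when $N=1$, which proves the first claim. For general $N$,
$$\limsup_{k\to\infty}\omega_k\le\Omega_*+\epsilon+(1-q)^{N-1}\bar\Omega,\qquad q=\mathbb P(\Omega(\mathbf A)\le\Omega_*+\epsilon).$$
Here $q>0$, because $\Omega$ is continuous and $\mathbf A$ has positive density on $\mathcal I^n$.

Given $t$, choose $k=\lfloor2\lambda(1-\epsilon)t\rfloor$. Then $\mathbb E[T]\le t$ for large $t$, and so
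$$\limsup_{t\to\infty}t\,\Lambda(t)\le\frac{\mu(1-\rho)}{2(1-\epsilon)}\big(\Omega_*+\epsilon+(1-q)^{N-1}\bar\Omega\big).$$
Let $N\to\infty$ and then $\epsilon\to0$. ∎

*Proof of Theorem 4.4.* Since $\mathbb E[T^{k,n}]\to\infty$, Lemma 6.9 bounds the left side of (5) by $\Omega_*/\bar\Omega$. By Lemma 6.8 this is less than $1$, and it is $0$ when the hazard rate is nondecreasing with limit $\infty$.

The same two lemmas give the upper bound in (6). The lower bound is trivial if $\eta=\infty$. Otherwise, Lemma 6.7 applies with $\omega=n(H_n-1)/\eta$. Together with (1), it shows that every policy with $\mathbb E[T]\le t$ has
$$X_{\max}-X\ge\frac{\mu(1-\rho)\omega}{2(t+C_1)},$$
where $C_1$ depends on neither $t$ nor the policy. ∎

## 7. Conclusion

With exponential small jobs, we have found the exact Pareto frontier for every server need $b>n/2$ and any large-job size information revealed on arrival. It consists of one segment starting at the reservation policy, followed by the weighted convoys beyond a critical threshold.

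For size-blind scheduling, convoys stay within an additive constant of optimal when $2\le b\le n/2$ and $\rho<1$. For $b=n$, among small-job distributions with a density and a finite third moment, long convoys are optimal only in the exponential case.

We have not determined the exact frontier for $b\le n/2$ or for nonexponential small jobs. Loads $\rho\ge1$, which can be stable when $b\le n/2$, also remain open.

## Appendix A. Convoy policies

*Proof of Proposition 6.2.* The clearing time $I$ is a sum of independent exponentials with rates $j\mu$, for $d<j\le n$. It is independent of the arrivals. Expanding its square gives
$$\mathbb E[I]=\tau,\qquad\mathbb E[I^2]/2=\tau^2-\kappa.$$

Since $w\ge1$, the number of arrivals up to the trigger is bounded. So the number and total size of the jobs waiting when service begins have finite second moments. Because $\rho<1$ and $\mathbb E[S^2]<\infty$, the standard $M/G/1$ busy-period moment formulas give finite second moments for the cycle length and for the number of large jobs in a cycle. The product of these two quantities bounds the cumulative response time in the cycle. Hence $\mathbb E[T]<\infty$.

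An off period has mean length $\mathbb E[\sigma]+\tau$. Servers idle only during clearing, for an expected total of $\omega$. Thus $\mathbb E[Z]=(1-\rho)\omega/(\mathbb E[\sigma]+\tau)$, and (1) gives the throughput.

During the off period $Y=J$. Wald's identity gives $\mathbb E[J(\sigma)]=\nu\mathbb E[\sigma]$, so
$$\mathbb E\int_{\mathrm{off}}Y\,dt=\mathbb E\int_0^\sigma J(t)\,dt+\nu\tau\,\mathbb E[\sigma]+\nu(\tau^2-\kappa).\tag{13}$$
Subtracting $(x+\nu\tau)(\mathbb E[\sigma]+\tau)$ and adding $\theta\omega=x\tau+\nu\kappa+\Delta(x)$ yields (7).

For the $(k,n)$-convoy, $\mathbb E[\sigma]=k/\lambda$, and the first term on the right of (13) is $k(k-1)/(2\lambda(1-\rho))$. Lemma 6.1 and renewal-reward give (8). ∎

## Appendix B. Inequalities for the clearing loss

*Proof of Lemma 6.8.* Let $\bar F_a(t)=\bar F(a+t)/\bar F(a)$ and $F_a=1-\bar F_a$. Then
$$\Omega(\mathbf a)=\int_0^\infty\Big[n\Big(1-\prod_iF_{a_i}(t)\Big)-\sum_i\bar F_{a_i}(t)\Big]dt.\tag{14}$$
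The integrand lies between $0$ and $n\sum_i\bar F(t)/\bar F(a_i)$. Since $\bar F$ is continuous, dominated convergence shows that $\Omega$ is continuous.

Suppose that $\Omega_*=\bar\Omega$. As $\mathbf A$ has positive density on $\mathcal I^n$, the function $\Omega$ is then constant. Take $a,a'\in\mathcal I$, and fix the last $n-2$ ages at a common value $a''$. By (14),
$$0=\Omega(a,a,\dots)-2\Omega(a,a',\dots)+\Omega(a',a',\dots)=-n\int_0^\infty(F_a-F_{a'})^2F_{a''}^{\,n-2}\,dt.$$
Apply this with $a''=a$ and with $a''=a'$. Wherever $F_a\ne F_{a'}$, at least one of them is positive. So $F_a=F_{a'}$ almost everywhere, and hence everywhere by continuity.

Taking $a'=0$ gives $\bar F(a+t)=\bar F(a)\bar F(t)$ for all $a\in\mathcal I$ and $t\ge0$. This forces $\mathcal I=[0,\infty)$ and makes the distribution exponential, a contradiction. Thus $\Omega_*<\bar\Omega$.

Now suppose the hazard rate is nondecreasing with limit $\eta$. If $\mathcal I$ is bounded, then necessarily $\eta=\infty$. As $a\uparrow\sup\mathcal I$, we have $\bar F_a(t)\to e^{-\eta t}$ for each $t>0$, and $\bar F_a\le\bar F$. Dominated convergence in (14) gives $\Omega(a,\dots,a)\to n(H_n-1)/\eta$. ∎
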